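\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\arcsinh}{arcsinh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The optimal error term in the Erd\H{o}s--Fuchs theorem\\
and the role of regularized rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Erd\H{o}s--Fuchs theorem limits how evenly the sums of a set of integers
can be distributed. In its strongest known form, it says that the number of
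pairs with sum at most $x$ cannot be $cx+o(x^{1/4})$, while Ruzsa's
construction attains $cx+O(x^{1/4}\log x)$. For $k\geq3$ summands, the known
bounds differ by a power of $x$. We close both gaps. For every $k\geq 2$, the
smallest possible error has order exactly $x^{(1-1/k)^2}$. In particular, there
is a set of integers whose number of pairs is $cx+O(x^{1/4})$. The construction
has a parallel in the analysis of the quantization algorithm OPTQ. We
round a smooth measure stochastically, compensate for the error using the part
not yet rounded, and regularize the compensation so that it is harmless at the
thresholds it was not fitted to.
\end{abstract}

\section{Introduction}

For a set $A$ of nonnegative integers and an integer $k\geq2$, let
\[
 R_{k,A}(x):=\#\{(a_1,\dots,a_k)\in A^k: a_1+\dots+a_k\leq x\}.
\]
A classical question asks how closely $R_{k,A}(x)$ can follow a linear function
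$cx$ with $c>0$. For sums of two squares this is essentially the circle problem,
where Hardy \cite{Hardy} showed that the error is not $O(x^{1/4})$. Erd\H{o}s and
Fuchs \cite{EF} discovered that most of this obstruction applies to every set:
the error in $R_{2,A}$ is never $o(x^{1/4}(\log x)^{-1/2})$.

Later work is of two types. The first strengthens the obstruction. Jurkat, in
unpublished work, and Montgomery and Vaughan \cite{MV} excluded the error
$o(x^{1/4})$. Vaughan \cite{Vaughan} extended the Erd\H{o}s--Fuchs theorem to $k$
summands, and Tang \cite{Tang} excluded $o(x^{1/4})$ for $k>2$. The second type
constructs sets with a small error. Ruzsa \cite{Ruzsa} obtained
$O(x^{1/4}\log x)$ for $k=2$ by placing one random point between each pair of
consecutive squares. Dai and Pan \cite{DP} extended this to $k\geq3$, with an
exponent larger than $(1-1/k)^2$. To our knowledge, it has remained open whether
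the logarithm can be removed for $k=2$, and what the correct exponent is for any
$k\geq3$. This paper answers both questions.

Our construction has a parallel in the analysis by George and Saab \cite{GS} of OPTQ
\cite{OPTQ}, an algorithm for rounding the weights of a neural network.
Stochastic OPTQ rounds each weight without bias, and then adjusts the unrounded
weights to cancel the error on a calibration set. George and Saab show that
regularizing this adjustment has two effects. On all other tests, the result is
comparable to memoryless rounding. The adjustment also stays small, which
prevents clipping. From this viewpoint, Ruzsa's set is a memoryless rounding of
the measure $d\sqrt{x}$, and the thresholds $x$ are the tests. One should be able
to improve it by calibrating on the few tests at which the error is large,
provided that the two effects of regularization persist.

The theorems of \cite{GS} do not apply directly, because $R_{2,A}$ is quadratic
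in the rounded measure. The same difficulty prevents a direct use of Spencer's
theorem \cite{Spencer} or of the recent solution of the Koml\'os problem
\cite{GFL,KL}, which remove logarithms for linear tests. We prove
quadratic estimates that resemble the two effects. Our compensation is a bounded random
perturbation whose \emph{covariance} cancels the error. It is regularized by
leaving alone all errors below a threshold proportional to a parameter $\lambda$.

Several ingredients are borrowed. Truncating an error and passing its small
remainder to the next stage goes back to de Leeuw, Kahane and Katznelson
\cite{dLKK}. Reserving fewer and fewer variables for corrections is a device of
Kim and Roche \cite{KR}. We prescribe covariances by inverting a nonlinearity
entrywise, as Krivine did \cite{Krivine}, and our cells use antithetic sampling
\cite{HM}. The lower bound uses the positivity argument of \cite{EF} and, like
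\cite{MV}, differentiates a generating function. The exponent $(1-1/k)^2$ also
arises from the flat points of the $\ell^k$-ball in lattice point counting
\cite{Randol}.

\subsection{Notation}

For a signed measure $\sigma$ with support bounded below, we write
$D_\sigma(x):=\sigma((-\infty,x])$. We identify a density with its measure, and
$\sigma^{*d}$ is the $d$-fold convolution. Fourier transforms use the character
$e^{-2\pi i\theta x}$. For a finitely supported sequence $v$ on $\Z$, and for a
compactly supported measure $\sigma$ of total mass zero, we put
\[
 |v|_4:=\|\hat v\|_{L^4([0,1])},\qquad
 \|\sigma\|_U:=\|\widehat{D_\sigma}\|_{L^4(\R)}.
\]
For a random variable $X$, we write $\|X\|_{L^q}:=(\ev|X|^q)^{1/q}$. We fix
$q:=640$ throughout. The average over a finite set is $\avg$, and $\rms(e)$ is
the root mean square of the entries of a vector $e$. We set
$\Delta F(x):=F(x)-F(x-1)$ and $B_d:=\one_{[0,1]}^{*d}$. The letter $C$ denotes a
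constant that may depend on $k$ and may change from line to line.

\section{Setting}

Let $\mu_0$ be the measure with $D_{\mu_0}(x)=3x_+^{1/k}$. The beta integral gives
\[
 D_{\mu_0^{*d}}(x)=c_d\,x_+^{d/k},\qquad
 c_d:=\frac{(3\Gamma(1+1/k))^d}{\Gamma(1+d/k)}.
\]
Thus $\mu_0^{*k}$ has an exactly linear distribution function. Our task is to
replace $\mu_0$ by a sum of unit point masses while nearly preserving this property.

\subsection{Stochastic rounding}

There is one \emph{cell} for each $n\in\{\frac12,\frac32,\frac52,\dots\}$. A
parameter $(u,v)\in[-\frac12,\frac12]^2$ determines the three points
\begin{equation}\label{eq:points}
 n^k+2kn^{k-1}u,\qquad n^k+2kn^{k-1}v,\qquad n^k-2kn^{k-1}(u+v)
\end{equation}
of the cell. The third point compensates for the displacement of the other two.
All three lie in
\[
 J_n:=[n^k-2kn^{k-1},\,n^k+2kn^{k-1}].
\]
These intervals have bounded overlap and are contained in $[-C,\infty)$.

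A \emph{state} assigns to each cell a probability distribution for $(u,v)$. Let
$\mu_n$ be the sum of the laws of the three points \eqref{eq:points}, and let
$\mu:=\sum_n\mu_n$. We write $\bar\mu_n$ and $\bar\mu$ for these measures in the
initial state, in which all the distributions are uniform. We put
$\nu_n:=\mu_n-\bar\mu_n$ and $\nu:=\mu-\bar\mu$. In every state, $\nu_n$ is
supported in $J_n$, has total variation at most $6$, and annihilates affine
functions. In particular,
\begin{equation}\label{eq:Dbounded}
 \|D_\nu\|_\infty\leq C.
\end{equation}
To \emph{round} a cell, we draw $(u,v)$ from its distribution and replace that
distribution by the point mass at $(u,v)$. This changes $\nu$ by a random
measure $\xi_n$ of mean zero.

The next lemma controls the part of the error that is linear in $\nu$. It is
proved in Appendix~\ref{app:linear}.

\begin{lemma}\label{lem:linear}
Let $1\leq d\leq k$ and $N:=(2+x_+)^{1/k}$. In every state,
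\begin{equation}\label{eq:linear}
 \bigl|D_{\bar\mu^{*d}}(x)-c_dx_+^{d/k}\bigr|\leq CN^{d-2},\qquad
 \bigl|D_{\nu*\bar\mu^{*(d-1)}}(x)\bigr|\leq CN^{(d-1)(1-1/k)}.
\end{equation}
\end{lemma}

Nothing is lost by working with real points.

\begin{lemma}\label{lem:integers}
Suppose that all cells are rounded and that $D_{\mu^{*k}}(x)=c_kx+O(x^\alpha)$
with $\alpha\geq0$. Then for every $c>0$ there is a set $A$ of positive integers
with $R_{k,A}(x)=cx+O(x^\alpha)$.
\end{lemma}

\begin{proof}
Dilate the points by $c_k/c$, and list them as $a_1\leq a_2\leq\cdots$. By
\eqref{eq:Dbounded} and \eqref{eq:linear}, an interval of length $M$ contains
$O(1+M^{1/k})$ of them. Hence $a_i-a_l\geq i-l-O(1)$ for all $l\leq i$. Put
$b_0:=0$ and $b_i:=\max\{\lceil a_i\rceil,b_{i-1}+1\}$. The $b_i$ with $i\geq1$ are
distinct positive integers, and $0\leq b_i-a_i\leq O(1)$. Every $k$-fold sum
therefore moves by $O(1)$, and the claim follows by monotonicity.
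\end{proof}

\subsection{Tests}\label{sec:tests}

For $k=2$, we measure the remaining error $\nu*\nu$ with the biorthogonal spline
wavelets of Cohen, Daubechies and Feauveau \cite[Section~6]{CDF}. For a power of
two $\ell$ and $t\in\ell\Z$, write $F_{\ell,t}(x):=F((x-t)/\ell)$. Their
construction gives compactly supported functions $\tilde B,\tilde\psi\in C^1$ and
$\psi$ with the following properties.
\begin{itemize}
\item We have $\sum_{a\in\Z}\tilde B(x-a)=1$ and $\int\tilde\psi=0$.
\item The function $\psi$ is a finite linear combination of the functions
$B_3(2x-a)$, $a\in\Z$, and it is orthogonal to polynomials of degree at most two.
\item The integral $\ell^{-1}\int\tilde\psi_{\ell,t}\psi_{\ell',t'}$ is $1$ if
$(\ell,t)=(\ell',t')$, and is $0$ otherwise.
\item The operators
$P_\ell F:=\sum_t\ell^{-1}\langle F,\tilde B_{\ell,t}\rangle(B_3)_{\ell,t}$ satisfy
$P_{\ell/2}F-P_\ell F=\sum_t\ell^{-1}\langle F,\tilde\psi_{\ell,t}\rangle\psi_{\ell,t}$.
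\end{itemize}
A \emph{test} is a functional
$\Lambda(\sigma):=\ell^{-1}\int D_\sigma\,\tilde\psi_{\ell,t}$. It vanishes when
the support of $\sigma$ misses an interval that supports $\tilde\psi_{\ell,t}$.
For integers $i\geq i_0$ and $-i\leq m\leq i/2$, the \emph{class} $\T_{i,m}$
consists of the $3\cdot2^{i-m}$ tests with
\[
 \ell=2^{i+m},\qquad 4^i\leq t<4^{i+1}.
\]
The constant $i_0$ is chosen so that, for these tests, $\psi_{\ell,t}$ and
$\tilde\psi_{\ell,t}$ are supported in $[\frac34\cdot4^i,\,5\cdot4^i]$. Near $4^i$
the cells have length about $2^i$, and the error we aim for is about $2^{i/2}$.

\section{Main results}

Our first result shows that the Erd\H{o}s--Fuchs theorem, in the form of Jurkat,
Montgomery and Vaughan, is best possible.

\begin{theorem}\label{thm:two}
For every $c>0$ there is a set $A$ of positive integers such that
\[
 R_{2,A}(x)=cx+O(x^{1/4}).
\]
\end{theorem}

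We prove this in \cref{sec:lambda}. It follows that the unbounded factor in
Hardy's theorem is not shared by all sets of integers.

With more summands, the nonlinear part of the error is smaller than the linear
part by a power of $x$. The compensation built into \eqref{eq:points} is then enough.

\begin{theorem}\label{thm:many}
For every $k\geq3$ and $c>0$ there is a set $A$ of positive integers such that
\[
 R_{k,A}(x)=cx+O\bigl(x^{(1-1/k)^2}\bigr).
\]
\end{theorem}

Our last result is the matching lower bound. Its case $k=2$ is the known one \cite{MV}.

\begin{theorem}\label{thm:lower}
For every $k\geq2$ there is $\epsilon_k>0$ such that, for every set $A$ of
nonnegative integers and every $c>0$,
\[
 \limsup_{x\to\infty}\frac{|R_{k,A}(x)-cx|}{(cx)^{(1-1/k)^2}}\geq\epsilon_k.
\]
\end{theorem}

Theorems~\ref{thm:many} and~\ref{thm:lower} are proved in
Appendices~\ref{app:many} and~\ref{app:lower}. Together, the three theorems give
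the optimal errors $x^{1/4},x^{4/9},x^{9/16},\dots$ for $k=2,3,4,\dots$, up to
constant factors.

\section{Choosing \texorpdfstring{$\lambda$}{lambda}}\label{sec:lambda}

In this section $k=2$. We describe the regularized rounding procedure, and show
that it proves \cref{thm:two} when $\lambda$ is a sufficiently large constant.

\subsection{Rounding and compensation}

We say that cell $n$ has \emph{scale} $j$ if $2^j\leq2n<2^{j+1}$. Each step of the
procedure has a scale $j$ and a \emph{level} $s\geq0$. It adds a random measure
$h$ to $\nu$, and so it adds $2\nu*h+h*h$ to $\nu*\nu$. We write $W_\Lambda$ for
the unintended part of its effect on a test $\Lambda$. Both kinds of step will satisfy
\begin{align}
 \ev\|h\|_U&\leq C\,2^{5j/4-s/2},\label{eq:stepU}\\
 \|W_\Lambda\|_{L^q}&\leq C\,2^{i/2}\,2^{-(s+|m|)/6}
 \qquad\text{for }\Lambda\in\T_{i,m},\quad j-C\leq i\leq j+s+C.\label{eq:stepW}
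\end{align}
In the next two propositions, the constants in the conclusions depend only on the
constants in the hypotheses and in the range of $i$.

\begin{proposition}[Rounding]\label{prop:round}
Let $s\leq j/2+C$. Let $\B$ be a set of at most $C2^{j-s}$ cells of scale $j$
whose distributions have densities at most $3/2$. If these cells are rounded
independently, then \eqref{eq:stepU} and \eqref{eq:stepW} hold with
$W_\Lambda:=\Lambda(2\nu*h+h*h)$.
\end{proposition}

\begin{proposition}[Compensation]\label{prop:comp}
For $2s+12\leq j$ there is a set $\B(j,s)$ of at most $C2^{j-s}$ cells, with scales
between $j-1$ and $j+2$, that has the following property. For each
$\kappa_0\in(0,1]$ there is $\epsilon>0$, depending only on $\kappa_0$, such that
the statement below holds.

Suppose that the cells of $\B(j,s)$ have densities, that $\nu$ has compact
support, and that $\|\nu\|_U\leq C2^{5(j+s)/4}$. Let $e=(e_\Lambda)$ be a vector
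indexed by a class $\T_{j,m_0}$ with $|m_0|\leq s$, and suppose that
\begin{equation}\label{eq:small}
 \rms(e)\leq\epsilon\,2^{j/2-19s}.
\end{equation}
Put $e_\Lambda:=0$ outside this class. Then there are random perturbations of the
densities in $\B(j,s)$, each with integral zero and supremum norm at most
$C\kappa_02^{-s}$, for which \eqref{eq:stepU} and \eqref{eq:stepW} hold with
\[
 W_\Lambda:=\Lambda(2\nu*h+h*h)+e_\Lambda.
\]
The constants $C$ do not depend on $\kappa_0$. Only the one in \eqref{eq:stepW}
depends on the assumed bound for $\|\nu\|_U$.
\end{proposition}

The proofs are in Appendices~\ref{app:round} and~\ref{app:comp}.
Proposition~\ref{prop:comp} is our counterpart of the generalization and
$\ell^\infty$ bounds of \cite{GS}. It cancels an error that is small in mean square,
however concentrated that error may be. Its side effect on \emph{every} test obeys
the same bound as memoryless rounding.

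\subsection{The procedure}

We start from the initial state and proceed through times $\tau=0,1,2,\dots$. For
every test we maintain a decomposition
\[
 \Lambda(\nu*\nu)=b_\Lambda+e_\Lambda
\]
into an \emph{accepted} error $b_\Lambda$ and a \emph{pending} error $e_\Lambda$.
Both are initially zero. At time $\tau$ we do the following.
\begin{enumerate}
\item Visit the classes $\T_{j,m}$ with $j<\tau$ in any order, and put
$s:=\tau-j+|m|$. If $2s+12\leq j$, apply Proposition~\ref{prop:comp} to the
pending error of the class. This is a step of scale $j$ and level $s$. Otherwise,
add the pending error of the class to its accepted error. In both cases the old
pending error is removed.
\item For each $j\leq\tau$, round all unrounded cells of scale $j$ that are not
used by a compensation step at a later time. If there are any such cells, this is
a step of scale $j$ and level $s:=\tau-j$.
\end{enumerate}
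The sets $\B(j,s)$ are deterministic, so this schedule is fixed in advance.

Immediately after a step of level $s$, we dispose of its side effects. For
$\Lambda\in\T_{i,m}$, we add $W_\Lambda$ to $b_\Lambda$ if
\begin{equation}\label{eq:threshold}
 |W_\Lambda|\leq\lambda\,2^{i/2}\,2^{-(s+|m|)/16},
\end{equation}
and we add it to $e_\Lambda$ otherwise. Here $\lambda\geq1$ is the regularization
parameter. Increasing it enlarges the accepted error and reduces the amount of
compensation required.

We record three properties of the schedule.
\begin{enumerate}
\item[(S1)] There are at most $2s+1$ steps of a given scale and of level $s$. A
step of scale $j$ at time $\tau$ has $j\leq\tau\leq j+s$.
\item[(S2)] A rounding step involves at most $C2^{j-s}$ cells and has
$s\leq j/2+C$. This is clear for $s=0$. If $s>0$, then each cell involved was used
at the same time $\tau$ by a compensation step of some scale $j'$ with
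$|j'-j|\leq2$. The level of that step is $\tau-j'+|m|\leq j'/2$, and we sum the
bounds for $|\B(j',\tau-j'+|m|)|$ over $j'$ and $m$. In particular, there are
finitely many steps of each scale, and every cell is eventually rounded.
\item[(S3)] A step can affect $\T_{i,m}$ only if $j-C\leq i\leq j+s+C$. Indeed,
$h$ is supported in $[4^j/C-C,\,C4^j]$, and $\nu$ is supported in $[-4,\,C4^\tau]$.
By (S1), a given class is affected by at most $C(s+1)^2$ steps of level $s$.
\end{enumerate}

\begin{proposition}\label{prop:tests}
If $\lambda$ is a sufficiently large constant, then the outcomes of the steps can
be chosen so that the procedure is well defined and its final state satisfies
\begin{equation}\label{eq:tests}
 |\Lambda(\nu*\nu)|\leq C\lambda\,2^{i/2}\,2^{-|m|/16}
 \qquad\text{for every class $\T_{i,m}$ and every }\Lambda\in\T_{i,m}.
\end{equation}
\end{proposition}

\begin{proof}
We verify the hypotheses of Propositions~\ref{prop:round} and~\ref{prop:comp} by
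induction over the steps. No constant $C$ below depends on $\lambda$.

\emph{No clipping.} By (S1), the total perturbation of any one density is at most
$C\kappa_0\sum_s(2s+1)2^{-s}$. Fix $\kappa_0$ so that this is at most $1/2$. Every
unrounded cell then has a probability density with values in $[\frac12,\frac32]$.
This choice also fixes $\epsilon$.

\emph{Choice of outcomes.} By \eqref{eq:stepU} and Markov's inequality, each step satisfies
\begin{equation}\label{eq:pickU}
 \|h\|_U\leq C\,2^{5j/4-s/2}
\end{equation}
with probability at least $2/3$, where $C$ is absolute. If all earlier steps
satisfy \eqref{eq:pickU}, then (S1) and the triangle inequality give
\[
 \|\nu\|_U\leq C2^{5\tau/4}\leq C2^{5(j+s)/4}.
\]
This is the bound required in Proposition~\ref{prop:comp}, so \eqref{eq:stepW}
also holds with an absolute constant. Summing over the classes allowed by (S3), we get
\[
 \ev\sum_{i,m}\ \avg_{\Lambda\in\T_{i,m}}
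 \Bigl|\frac{W_\Lambda}{2^{i/2}2^{-(s+|m|)/8}}\Bigr|^q
 \leq C(s+1)\sum_m2^{-q(s+|m|)/24}\leq C.
\]
We may therefore choose an outcome that satisfies \eqref{eq:pickU} and, for all
classes at once,
\begin{equation}\label{eq:pickW}
 \avg_{\Lambda\in\T_{i,m}}|W_\Lambda|^q\leq C\bigl(2^{i/2}2^{-(s+|m|)/8}\bigr)^q.
\end{equation}

\emph{Pending errors.} We use the inequality
$W^2\one_{\{|W|>\theta\}}\leq\theta^{2-q}|W|^q$, with $\theta$ the threshold in
\eqref{eq:threshold}. Since $q=640$, \eqref{eq:pickW} shows that a step of level
$s'$ adds to the pending error of $\T_{j,m}$ a vector with root mean square at most
\[
 C\lambda^{-1}\,2^{j/2}\,2^{-20(s'+|m|)}.
\]
Consider the visit to $\T_{j,m}$ at time $\tau$. Every step that contributes to its
pending error has level $s'\geq\tau-j-C$. This is trivial if $\tau=j+1$. If
$\tau>j+1$, then the step took place at time $\tau-1$ or $\tau$, and its scale is at
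most $j+C$, so the bound follows from (S1). With $s=\tau-j+|m|$, (S3) now gives
\begin{equation}\label{eq:pending}
 \rms(e)\leq C\lambda^{-1}2^{j/2}\sum_{s'\geq\max\{0,\tau-j-C\}}(s'+1)^2\,2^{-20(s'+|m|)}
 \leq C\lambda^{-1}2^{j/2-19s}.
\end{equation}
We choose $\lambda\geq C/\epsilon$, with $C$ the last constant in
\eqref{eq:pending}. Then \eqref{eq:small} holds, and the induction is complete.

\emph{Accepted errors.} By (S3), the amounts accepted under \eqref{eq:threshold}
sum to at most the right side of \eqref{eq:tests}. Now consider a visit to
$\T_{j,m}$ with $2s+12>j$. The class has $3\cdot2^{j-m}\leq C2^{3s}$ tests, so
\eqref{eq:pending} gives $|e_\Lambda|\leq C2^{j/2-17s}$ for each of them. Summing
over $\tau$ gives at most $C2^{j/2-|m|}$. Finally, only finitely many steps affect
a given class, so its pending error is eventually zero.
\end{proof}

It remains to pass from the tests to all thresholds $x$.

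\begin{proof}[Proof of \cref{thm:two}]
Take the final state from Proposition~\ref{prop:tests}, and put $D:=D_{\nu*\nu}$.
From now on, constants may depend on $\lambda$. Let $x\in[4^i,4^{i+1})$ be large,
and let $\ell_1:=2^{\lfloor3(i-1)/2\rfloor}\asymp x^{3/4}$. We work on
$I:=[x-x^{1/4},x+x^{1/4}]$.

At a point of $I$, the wavelet expansion of $P_1D-P_{\ell_1}D$ has $O(1)$ nonzero
terms for each $\ell\in\{2,4,\dots,\ell_1\}$. Their coefficients are tests in
classes $\T_{i',m}$ with $|i'-i|\leq1$. Thus \eqref{eq:tests} gives
$|P_1D-P_{\ell_1}D|\leq Cx^{1/4}$ on $I$. Next, $D=(D_\nu*D_\nu)'$, and
$|D_\nu*D_\nu|\leq Cx$ on $(-\infty,2x]$ by \eqref{eq:Dbounded}. Integration by parts gives
$|P_{\ell_1}D|\leq Cx/\ell_1$ on $I$. Hence $|P_1D|\leq Cx^{1/4}$ on $I$.

Let $\zeta$ be a smooth probability density supported on the left or the right
half of $I$, with $|\zeta'|\leq Cx^{-1/2}$. The adjoint $P_1^*$ is local and
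reproduces constants, so $\|\zeta-P_1^*\zeta\|_1\leq Cx^{-1/4}$. Also,
$|D|\leq\|D_\nu\|_\infty|\nu|([-4,2x+4])\leq Cx^{1/2}$ on $(-\infty,2x]$. Therefore
\[
 \int D\zeta=\int(P_1D)\zeta+\int D\,(\zeta-P_1^*\zeta)=O(x^{1/4}).
\]
Since $\mu*\mu=\bar\mu*\bar\mu+2\nu*\bar\mu+\nu*\nu$, Lemma~\ref{lem:linear} gives
$\int D_{\mu*\mu}\,\zeta=c_2x+O(x^{1/4})$. The function $D_{\mu*\mu}$ is
nondecreasing, so its value at $x$ lies between the two averages just estimated.
Lemma~\ref{lem:integers} finishes the proof.
\end{proof}

\section{Conclusion}

We have determined the order of the optimal error term in the Erd\H{o}s--Fuchs
problem for every number of summands. For two summands, the construction combines
unbiased rounding with a regularized compensation whose side effects are no larger
than those of the rounding itself. The sets come from a probabilistic argument and
the constants are large. We have not determined the best constant, nor found an
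extremal set given by a formula.

\appendix

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

\begin{proof}
All the distribution functions vanish for $x<-C$ and are uniformly bounded for
bounded $x$. We may therefore assume that $x$ is large and replace $N$ by $x^{1/k}$.

In the initial state, each point of cell $n$ is $n^k+kn^{k-1}S$, where $S$ is
$2u$, $2v$ or $-2(u+v)$. In each case $|S|\leq2$, $\ev S=0$, $S$ is uniform modulo
one, and the distribution function $F_S$ is Lipschitz. The quantity
$(x-n^k)/(kn^{k-1})$ decreases in $n$, and it equals $N-n+O(1/N)$ when
$|N-n|\leq4$. Hence
\[
 \sum_nF_S\Bigl(\frac{x-n^k}{kn^{k-1}}\Bigr)
 =\sum_nF_S(N-n)+O(1/N)
 =\ev\bigl\lfloor N-S+\tfrac12\bigr\rfloor+O(1/N)=N+O(1/N).
\]
This is the first estimate for $d=1$. For $d\geq2$, write
\[
 \bar\mu^{*d}-\mu_0^{*d}=(\bar\mu-\mu_0)*\sum_{a=0}^{d-1}\bar\mu^{*a}*\mu_0^{*(d-1-a)}.
\]
The density of $\bar\mu$ is $O(n^{1-k})$ on $J_n$, so $\bar\mu$ is dominated by a
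multiple of a fixed translate of $\mu_0$. Each term of the sum is thus dominated by
a multiple of a fixed translate of $\mu_0^{*(d-1)}$. By the case $d=1$, the error is at most
\[
 C\int_0^{x+C}y^{-1/k}(x+C-y)^{(d-1)/k-1}\,dy\leq CN^{d-2}.
\]

The second estimate for $d=1$ is \eqref{eq:Dbounded}. For $d\geq2$, put
$\alpha:=(d-1)/k\in(0,1)$ and $g:=N^{k-1}$. We have
\[
 D_{\nu*\bar\mu^{*(d-1)}}(x)=\sum_n\int D_{\bar\mu^{*(d-1)}}(x-y)\,d\nu_n(y).
\]
Only $n\leq N+C$ contribute. If $n<N-C$, then $x-y\geq(N-n)g/2$ on $J_n$.

We replace the integrand by $c_{d-1}(x-y)_+^\alpha$. For $d\geq3$, the first
estimate shows that this costs $O(N\cdot N^{d-3})$. For $d=2$, it costs
$C+C\sum_{n<N-C}((N-n)g)^{-1/k}=O(1)$. In both cases the cost is
$O(N^{d-2})=O(g^\alpha)$.

After the replacement, the cells with $|n-N|\leq C$ contribute $O(g^\alpha)$. Since
$\nu_n$ annihilates affine functions, Taylor's theorem bounds the contribution of
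the others by
\[
 C\sum_{n<N-C}g^2\bigl((N-n)g\bigr)^{\alpha-2}\leq Cg^\alpha=CN^{(d-1)(1-1/k)}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:round}}\label{app:round}

We use the following martingale inequality.

\begin{theorem}[{Burkholder \cite[Theorem 21.1]{Burk}}]\label{thm:burk}
Let $(d_n)$ be a finite martingale difference sequence, and let $V$ be the sum of
its conditional variances. Then
\[
 \Bigl\|\sum_nd_n\Bigr\|_{L^q}\leq
 C_q\Bigl(\|V^{1/2}\|_{L^q}+\bigl\|\max_n|d_n|\bigr\|_{L^q}\Bigr).
\]
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
We have $h=\sum_{n\in\B}\xi_n$ with independent terms of mean zero, and
$|\widehat{D_{\xi_n}}(\theta)|\leq C\min\{2^j,1/|\theta|\}$. Thus
\[
 \ev\|h\|_U^4\leq C|\B|^2\int\min\{2^j,1/|\theta|\}^4\,d\theta\leq C2^{5j-2s},
\]
which gives \eqref{eq:stepU}.

Now round the cells one at a time. Let $\nu^{(n)}$ be the value of $\nu$ just before
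cell $n$ is rounded. Then
\[
 W_\Lambda=2\sum_nd_n+\sum_n\Lambda(\xi_n*\xi_n),\qquad d_n:=\Lambda(\nu^{(n)}*\xi_n).
\]
The functions $D_{\xi_n*\xi_n}$ are bounded and supported in the intervals
$J_n+J_n$, which have bounded overlap. So the second sum is $O(1)$.

The $d_n$ are martingale differences, and $d_n=\int H_n\,d\xi_n$, where
\[
 H_n(y):=\ell^{-1}\int D_{\nu^{(n)}}(x-y)\,\tilde\psi_{\ell,t}(x)\,dx.
\]
By \eqref{eq:Dbounded}, $|H_n|\leq C$ and $|H_n'|\leq C/\ell$. Hence
$|d_n|\leq C\min\{1,2^j/\ell\}$. Since $j\leq i+C$, this gives
\begin{equation}\label{eq:V1}
 V\leq C\,2^{i-s}\min\{1,2^{-2m}\}.
\end{equation}

For $m<0$ we need a second bound. Let $I$ be the smallest interval supporting
$\tilde\psi_{\ell,t}$, and let $\mu^-$ and $\mu^+$ be the values of $\mu$ before and
after the whole step. Since $\int\tilde\psi=0$,
\[
 |H_n(y)|\leq C|\nu^{(n)}|(I-y)\leq C(\bar\mu+\mu^-+\mu^+)(I-y).
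\]
The density of cell $n$ is at most $3/2$ and $|H_n|\leq C$. So the conditional
variance of $d_n$ is at most $C\int|H_n|\,d\bar\mu_n$. Lemma~\ref{lem:linear} holds
in every state, so for every outcome we get
\begin{equation}\label{eq:V2}
 V\leq C\bigl(\bar\mu*(\bar\mu+\mu^-+\mu^+)\bigr)(I)\leq C(\ell+2^{i/2})
 \leq C\,2^{i-|m|/2}.
\end{equation}
The last inequality uses $-i\leq m<0$.

Together, \eqref{eq:V1} and \eqref{eq:V2} give $V\leq C2^i2^{-(s+|m|)/3}$ for all
$m$. By \cref{thm:burk},
\[
 \|W_\Lambda\|_{L^q}\leq C\,2^{i/2}2^{-(s+|m|)/6}+C.
\]
The last term can be absorbed into the first, because $s+|m|\leq3i/2+C$.
\end{proof}

\section{Proof of Proposition~\ref{prop:comp}}\label{app:comp}

We first construct bounded random sequences with a prescribed cross-covariance.
Their moments are estimated with the following inequality.

\begin{theorem}[{Maurey--Pisier \cite[Theorem 2.2]{Pisier}}]\label{thm:pisier}
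Let $G$ and $G'$ be independent copies of a centered Gaussian vector. Let $F$ be a
smooth Lipschitz map into a finite-dimensional normed space, with derivative $dF$. Then
\[
 \ev\|F(G)-\ev F(G)\|^q\leq(\pi/2)^q\,\ev\|dF(G)G'\|^q.
\]
\end{theorem}

\begin{lemma}\label{lem:gauss}
Let $g$ be a finitely supported real sequence with $\|g\|_2\leq1/3$. There are
random sequences $Y$ and $Z$ on $\Z$, with values in $[-1,1]$, such that the
following hold for all sets $S,S'\subset\Z$ of size at most $L$, all bounded real
sequences $v$, and all $b\in\Z$:
\begin{enumerate}
\item[(i)] $\ev|\one_SY|_4\leq C\sqrt L$;
\item[(ii)] $\|\sum_{a\in S}v_aY_a\|_{L^q}\leq C(|\one_Sv|_4+\|v\|_\infty\sqrt L)$;
\item[(iii)] $\|((\one_SY)*(\one_SY))_b\|_{L^q}\leq C\sqrt L$;
\item[(iv)] $\|((\one_SY)*(\one_{S'}Z))_b-g_b(\one_S*\one_{S'})_b\|_{L^q}\leq C\sqrt L$.
\end{enumerate}
Statements (i)--(iii) also hold with $Z$ in place of $Y$.
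\end{lemma}

\begin{proof}
Put $\rho_b:=\arcsinh(\mathrm e\,g_b)$, where $\mathrm e$ is Euler's number. Then
$\|\rho\|_2\leq1$. Define a regularized covariance sequence $T$ by
\[
 \hat T:=|\hat\rho|+\Bigl(1-\int_0^1|\hat\rho|\Bigr).
\]
It is real and even, and it satisfies $\hat T\geq|\hat\rho|$, $T_0=1$ and
$\|T\|_2\leq2$. For finitely supported real sequences $\alpha$ and $\beta$, we have
\[
 2\Bigl|\sum_{a,b}\alpha_a\beta_b\rho_{a+b}\Bigr|
 \leq2\int_0^1|\hat\rho||\hat\alpha||\hat\beta|
 \leq\int_0^1\hat T\,(|\hat\alpha|^2+|\hat\beta|^2).
\]
So there are jointly Gaussian centered sequences $U,V$ with
\[
 \ev U_aU_b=\ev V_aV_b=T_{a-b},\qquad \ev U_aV_b=\rho_{a+b}.
\]
Set $Y_a:=\sin U_a$ and $Z_a:=\sin V_a$. The sines of two standard Gaussians with
correlation $r$ have covariance $\mathrm e^{-1}\sinh r$. Therefore
\begin{equation}\label{eq:cov}
 \ev Y_aZ_b=g_{a+b},\qquad |\ev Y_aY_b|\leq|T_{a-b}|.
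\end{equation}

Let each of $P_a$ and $Q_a$ be one of the sequences $U_a,V_a,U_{b-a},V_{b-a}$, with
$b$ fixed. Each of them is stationary with covariance $T$. For a finitely supported
real sequence $\alpha$, we have
\begin{equation}\label{eq:var}
 \ev\Bigl|\sum_a\alpha_aP_a\Bigr|^2=\int_0^1\hat T|\hat\alpha|^2\leq2|\alpha|_4^2.
\end{equation}
More generally, $\ev|\widehat{\alpha P}(\theta)|^2=(\hat T*|\hat\alpha|^2)(\theta)$.
By Young's inequality, this function of $\theta$ has $L^2$ norm at most
$2\|\alpha\|_2^2$. Minkowski's inequality and the equivalence of Gaussian moments give
\begin{equation}\label{eq:four}
 \bigl\|\,|\alpha P|_4\bigr\|_{L^q}\leq C\|\alpha\|_2.
\end{equation}

Let $F$ be a fixed trigonometric polynomial on $\R^2$, and let $v$ be supported in
$S$. We apply \cref{thm:pisier} with the norm $|\cdot|_4$, and use \eqref{eq:four}
for the independent copy. This gives
\begin{equation}\label{eq:first}
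 \bigl\|\,|v\,(F(P,Q)-\ev F(P,Q))|_4\bigr\|_{L^q}\leq C\|v\|_\infty\sqrt L,
\end{equation}
which proves (i). Next we apply the scalar form of \cref{thm:pisier}, together with
\eqref{eq:var} and then \eqref{eq:first}:
\begin{align*}
 \Bigl\|\sum_av_a\bigl(F(P_a,Q_a)-\ev F(P_a,Q_a)\bigr)\Bigr\|_{L^q}
 &\leq C\sum_{r=1}^2\bigl\|\,|v\,\partial_rF(P,Q)|_4\bigr\|_{L^q}\\
 &\leq C\|v\|_\infty\sqrt L+C\sum_{r=1}^2|v\,\ev\partial_rF(P,Q)|_4.
\end{align*}
For $F(x,y)=\sin x$, the expectations $\ev\partial_rF(P_a,Q_a)$ do not depend on $a$.
This gives (ii). For $F(x,y)=\sin x\sin y$, they vanish by symmetry. With
\eqref{eq:cov}, this gives (iv), and it bounds the centered part of (iii). The
mean in (iii) is at most $\sum_{a\in S}|T_{2a-b}|\leq2\sqrt L$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Set
\[
 w:=2^j,\quad K:=2^{s+5},\quad \eta:=w/K,\quad \kappa:=\kappa_0K^{-4},\quad
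 M:=w/(4K^2).
\]
By hypothesis, $M$ is a positive integer. Let $\phi:=\Delta^2B_1$ and
$\Psi:=\Delta^3B_3$. Then $\phi$ is supported in $[0,3]$, it is orthogonal to affine
functions, and $\Psi'=\phi*\phi$.

\emph{Step 1: the target.} The coefficients of $\psi$ in terms of the $B_3(2x-a)$
have three vanishing moments. So $\psi$ is a finite linear combination of the
functions $\Psi(2x-a)$. The refinement equation for $B_3$ gives
$\Psi(x)=\frac14\sum_{a=0}^6\binom6a\Psi(2x-a)$, with coefficients summing to $16$.
The class $\T_{j,m_0}$ has length scale $\ell_0:=2^{m_0}w$, and
$32\leq\ell_0/\eta\leq K^2$. Indexing its tests by $t$ and refining repeatedly, we obtain
\begin{equation}\label{eq:target}
 \sum_te_t\,\psi_{\ell_0,t}(x)=\sum_bf_b\,\Psi(x/\eta-b),\qquad
 \|f\|_2\leq CK^8\|e\|_2\leq C\epsilon\,wK^{-10}.
\end{equation}
The last inequality uses \eqref{eq:small} and $|\T_{j,m_0}|\leq wK$. By the choice
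of $i_0$, the sequence $f$ is supported in $[\frac34wK,\,5wK]$.

\emph{Step 2: the perturbation.} Define
\[
 S:=\{a\in\Z\cap[wK/4,\,wK/2): (a\bmod K^3)<K^2\},\qquad
 S':=K^2\Z\cap[wK/4,\,5wK].
\]
The set $S$ consists of $M$ runs of $K^2$ consecutive integers. Hence
$(\one_S*\one_{S'})_b=M$ on the support of $f$. Put $g:=-f/(2\kappa^2M)$. By
\eqref{eq:target}, $\|g\|_2\leq C\epsilon/\kappa_0^2$, and we choose $\epsilon$ to make
this at most $1/3$. Take $Y$ and $Z$ from Lemma~\ref{lem:gauss}, which we use with
$L=wK$. Set
\begin{equation}\label{eq:h}
 X:=\one_SY+\one_{S'}Z,\qquad h(x):=\frac\kappa\eta\sum_aX_a\,\phi(x/\eta-a).
\end{equation}

We must realize $h$ as a change of state. Assign each $a\in S\cup S'$ to a cell $n$
that minimizes $|n^2-a\eta|$, and let $\B(j,s)$ be the set of cells so obtained.
They satisfy $w/2-1\leq n\leq\sqrt5\,w+1$, so their scales are as claimed. Each run
of $S$ uses $O(K)$ cells, and $|S'|\leq5w/K$. Thus $|\B(j,s)|\leq Cw/K$.

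The $a$-th term of \eqref{eq:h} is supported within distance $n+1+3\eta\leq2n$ of
$n^2$. Write it as a density in the variable $u=(x-n^2)/(4n)$. Its first two moments
vanish, so it equals $G''(u)$ for a function $G$ supported in the same subinterval
of $[-\frac12,\frac12]$. We have $|G'|,|G''|\leq C\kappa K$. Fix a smooth probability
density $\chi$ supported in $(-\frac12,\frac12)$, and add
\[
 G''(u)\chi(v)-G'(u)\chi'(v)
\]
to the density of cell $n$. This changes the law of $u$ by $G''$. It leaves the law
of $v$ unchanged. It also leaves the law of $u+v$ unchanged, because
$G''*\chi=G'*\chi'$. The total change in $\nu$ is therefore exactly $h$. The
supports of the terms have bounded overlap, so each density changes by at most
$C\kappa K\leq C\kappa_02^{-s}$.

We have $D_h(x)=\kappa\sum_aX_a(\Delta B_2)(x/\eta-a)$. Since $\hat X$ is periodic and
$\widehat{B_2}$ decays quadratically, $\|h\|_U\leq C\kappa\eta^{3/4}|X|_4$.
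Lemma~\ref{lem:gauss}(i) now gives \eqref{eq:stepU}.

\emph{Step 3: the quadratic term.} Fix a test $\Lambda\in\T_{i,m}$, with parameters
$(\ell,t)$ and with $j-C\leq i\leq j+s+C$. Put
\begin{equation}\label{eq:ratio}
 r:=\min\{\ell/\eta,\ \eta/\ell\}\leq CK^22^{-|m|}.
\end{equation}
By Lemma~\ref{lem:gauss}(iii) and (iv), $(X*X)_b=2Mg_b+N_b$ with
$\|N_b\|_{L^q}\leq C\sqrt{wK}$. Therefore
\[
 D_{h*h}(x)=\kappa^2\sum_b(X*X)_b\Psi(x/\eta-b)
 =-\sum_bf_b\Psi(x/\eta-b)+\kappa^2\sum_bN_b\Psi(x/\eta-b).
\]
By \eqref{eq:target} and biorthogonality, the first term contributes exactly
$-e_\Lambda$ to $\Lambda(h*h)$. For the second term, we use
\[
 \sum_b\Bigl|\ell^{-1}\int\Psi(x/\eta-b)\,\tilde\psi_{\ell,t}(x)\,dx\Bigr|\leq Cr.
\]
To see this, note that $\Psi$ and $\tilde\psi$ are Lipschitz, compactly supported
and of mean zero. If $\ell\leq\eta$, there are $O(1)$ terms of size $O(r)$. If
$\ell>\eta$, there are $O(1/r)$ terms of size $O(r^2)$. We conclude that
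\begin{equation}\label{eq:quad}
 \|\Lambda(h*h)+e_\Lambda\|_{L^q}\leq C\kappa^2r\sqrt{wK}.
\end{equation}

\emph{Step 4: the linear term.} Let $H$ be the convolution of $\eta^{-1}\phi(x/\eta)$
with $\ell^{-1}\tilde\psi(-x/\ell)$. Then
\[
 \Lambda(\nu*h)=\kappa\sum_av_aX_a,\qquad v_a:=(H*D_\nu)(t-a\eta).
\]
Both $\phi$ and $\tilde\psi$ have compact support, mean zero and bounded variation.
This has two consequences. First, $\|H\|_1\leq Cr$, so $\|v\|_\infty\leq Cr$. Second,
both of their Fourier transforms are $O(\min\{|\theta|,1/|\theta|\})$. Using
$\min\{y,1/y\}\leq y^{\pm1/6}$ for the factor coming from $\tilde\psi$, we get
\[
 |\hat H(\theta/\eta)|\leq Cr^{1/6}(1+|\theta|)^{-5/6}.
\]
Poisson summation and H\"older's inequality give
\[
 |\hat v(\theta)|^4\leq\eta^{-4}
 \Bigl(\sum_{p\in\Z}\bigl|\hat H(\tfrac{\theta+p}\eta)\bigr|^{4/3}\Bigr)^3
 \sum_{p\in\Z}\bigl|\widehat{D_\nu}(\tfrac{\theta+p}\eta)\bigr|^4.
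\]
The first sum is $O(r^{2/9})$, since $\frac56\cdot\frac43>1$. We integrate over
$\theta\in[0,1]$ and use the hypothesis $\|\nu\|_U\leq C(wK)^{5/4}$ to obtain
\[
 |v|_4\leq Cr^{1/6}\eta^{-3/4}\|\nu\|_U\leq Cr^{1/6}K^2w^{1/2}.
\]

By M.~Riesz's theorem, multiplication by the indicator of an interval is uniformly
bounded for $|\cdot|_4$. Multiplication by a periodic sequence has norm at most the
sum of the moduli of its Fourier coefficients. By Cauchy--Schwarz and Parseval, this
sum is at most $K$ for the periodic set that defines $S$. It equals $1$ for $K^2\Z$.
Thus $|\one_Sv|_4+|\one_{S'}v|_4\leq CK|v|_4$, and Lemma~\ref{lem:gauss}(ii) gives
\begin{equation}\label{eq:lin}
 \|\Lambda(\nu*h)\|_{L^q}\leq C\kappa\,r^{1/6}K^3w^{1/2}.
\end{equation}
Combining \eqref{eq:ratio}, \eqref{eq:quad} and \eqref{eq:lin} with
$\kappa\leq K^{-4}$, we find that
\[
 \|W_\Lambda\|_{L^q}\leq CK^{-2/3}w^{1/2}2^{-|m|/6}.
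\]
Since $w\leq C2^i$, this implies \eqref{eq:stepW}.
\end{proof}

\section{Proof of Theorem~\ref{thm:many}}\label{app:many}

\begin{proof}
Put $\beta:=1-1/k>1/2$ and $N:=(2+x_+)^{1/k}$. Starting from the initial state, round
all the cells independently. Let $\mu^{(n)}$ be the value of $\mu$ when exactly the
cells below $n$ have been rounded, where $n=\infty$ is allowed. We show by induction
on $d\leq k$ that, almost surely,
\begin{equation}\label{eq:induct}
 \sup_n\bigl|D_{(\mu^{(n)})^{*d}}(x)-c_dx_+^{d/k}\bigr|=O\bigl(N^{(d-1)\beta}\bigr).
\end{equation}
The implied constants may be random. The case $d=1$ is Lemma~\ref{lem:linear}. For
$d\geq2$, telescoping gives
\begin{align*}
 (\mu^{(n)})^{*d}={}&\bar\mu^{*d}+d\,(\mu^{(n)}-\bar\mu)*\bar\mu^{*(d-1)}\\
 &+d\sum_{p<n}\xi_p*\bigl((\mu^{(p)})^{*(d-1)}-\bar\mu^{*(d-1)}\bigr)\\
 &+\sum_{l=2}^d\binom dl\sum_{p<n}\xi_p^{*l}*(\mu^{(p)})^{*(d-l)}.
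\end{align*}
We evaluate the distribution functions at a large integer $x$. Only cells
$p\leq CN$ contribute. By Lemma~\ref{lem:linear}, the first line gives
$c_dx^{d/k}+O(N^{(d-1)\beta})$.

The second line gives a martingale in $n$. Its $p$-th increment is bounded by the
predictable quantity
\[
 \Gamma_p(x):=6d\sup_{y\leq x+C}
 \bigl|D_{(\mu^{(p)})^{*(d-1)}}(y)-D_{\bar\mu^{*(d-1)}}(y)\bigr|.
\]
Discard the increments with $\Gamma_p(x)>N^{(d-2)\beta}\log N$. What remains is still
a martingale. By the maximal form of Azuma's inequality, its absolute value ever
exceeds $N^{(d-2)\beta+1/2}\log^2N$ with probability at most
$2\exp(-(\log N)^2/C)$. This is summable over integers $x$. By the induction
hypothesis, almost surely nothing is discarded once $x$ is large. Since $\beta>1/2$,
the Borel--Cantelli lemma bounds the second line by $O(N^{(d-1)\beta})$.

For the third line, $D_{\xi_p^{*l}}$ is bounded and supported in the dilate $lJ_p$.
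These intervals have bounded overlap, so the term $l=d$ is $O(1)$. For $2\leq l<d$,
the induction hypothesis bounds the $l$-th term by
\begin{align*}
 C\sum_{p\leq CN}(\mu^{(p)})^{*(d-l)}(x-lJ_p)
 &\leq C\sum_{p\leq CN}\mu_0^{*(d-l)}(x-lJ_p)+O\bigl(N^{1+(d-3)\beta}\bigr)\\
 &=O\bigl(N^{d-2}+N^{1+(d-3)\beta}\bigr).
\end{align*}
Both exponents are at most $(d-1)\beta$. This proves \eqref{eq:induct} for integer
$x$, and monotonicity extends it to real $x$. We now take $d=k$ and $n=\infty$, and
apply Lemma~\ref{lem:integers}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The following lemma lets us differentiate a $k$-th root without choosing a branch.

\begin{lemma}\label{lem:root}
Suppose that $\Phi$ is holomorphic on the disc $|z-z_0|<r$ and that
$|\Phi^k-1|\leq M$ there, where $k\geq2$. Then $|\Phi'(z_0)|\leq3M/r$.
\end{lemma}

\begin{proof}
If $M\geq1/2$, then $|\Phi|\leq1+M\leq3M$, and we apply Cauchy's estimate to $\Phi$.
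If $M<1/2$, then $|\Phi|^{k-1}\geq1/2$, and we apply Cauchy's estimate to $\Phi^k-1$.
\end{proof}

\begin{proof}[Proof of \cref{thm:lower}]
The argument does not use integrality, so we may dilate $A$ and assume that $c=1$.
Put $\alpha:=(1-1/k)^2$ and $E(x):=R_{k,A}(x)-x$. Suppose that
$|E(x)|\leq\epsilon x^\alpha$ for all large $x$. We will show that $\epsilon\geq1/C$.

For $\operatorname{Re}z>0$, define
\[
 f(z):=\sum_{a\in A}e^{-az},\qquad F(z):=\int_0^\infty E(x)e^{-xz}\,dx,\qquad
 \Phi(z):=z^{1/k}f(z).
\]
Partial summation gives $f^k=1/z+zF$. Hence
\[
 \Phi^k-1=z^2F,\qquad \Phi'=z^{1/k}\Bigl(f'+\frac f{kz}\Bigr).
\]
Let $\sigma>0$ be small, and put $\Theta:=B\sigma^{1-1/k}$, where the constant
$B\geq1$ is chosen below. We write $\|\cdot\|$ for the $L^2$ norm on the segment
$z=\sigma+i\theta$, $|\theta|\leq\Theta$.

For $z$ on this segment, apply Lemma~\ref{lem:root} with $r=\sigma/4$, and then the
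sub-mean value inequality for $|F|^2$. This gives
\[
 \Bigl|f'(z)+\frac{f(z)}{kz}\Bigr|^2\leq
 C\,\Theta^{4-2/k}\sigma^{-4}\iint_{|z'-z|<\sigma/2}|F(z')|^2.
\]
By Plancherel's theorem, the integral of $|F|^2$ over a vertical line with real part
at least $\sigma/2$ is at most
$2\pi\int_0^\infty E(x)^2e^{-\sigma x}dx\leq C\epsilon^2\sigma^{-1-2\alpha}$.
Integrating over $\theta$, we obtain
\begin{equation}\label{eq:upper}
 \Bigl\|f'+\frac f{kz}\Bigr\|\leq C\epsilon\,\Theta^{2-1/k}\sigma^{-3/2-\alpha}
 =C\epsilon\,B^{2-1/k}\sigma^{-1/2-1/k}.
\end{equation}

We now bound the same norm from below. Since $f^k=1/z+zF$, we have
$f(\sigma)\sim\sigma^{-1/k}$ as $\sigma\to0$. It follows that
\[
 \|f/z\|\leq f(\sigma)\sqrt{\pi/\sigma}\leq C\sigma^{-1/2-1/k}.
\]
The function $(1-|\theta|/\Theta)_+$ has a nonnegative Fourier transform. Inserting
it and keeping only the diagonal terms gives
\[
 \|f'\|^2\geq\Theta\sum_{a\in A}a^2e^{-2a\sigma}=\Theta f''(2\sigma).
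\]
Since $f''$ decreases on the positive axis,
\[
 \sigma^2f''(2\sigma)\geq f(2\sigma)-2f(3\sigma)+f(4\sigma)\geq\sigma^{-1/k}/C.
\]
Therefore $\|f'\|\geq\sqrt B\,\sigma^{-1/2-1/k}/C$. Choose $B$, depending only on $k$,
so large that $\|f'+f/(kz)\|\geq\sigma^{-1/2-1/k}$ for all small $\sigma$. Comparison
with \eqref{eq:upper} gives $\epsilon\geq1/C$.
\end{proof}

\end{document}
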